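# The Optimal Regret of Efficient Online Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an efficient online meta-learner can gain from any relation among convex tasks that holds in an unknown linear representation. Suppose that good task parameters lie in a linear image in $\mathbb R^d$ of a fixed compact set $\Gamma$. Given $d^\alpha$ tasks of $m$ rounds each, where $r<\alpha<r+1$ for an integer $r\ge1$, the best task-averaged regret achievable in polynomial time is $(w_{2r}(\Gamma)+o(1))\sqrt m$. Here $w_{2r}(\Gamma)$ is the least Gaussian mean of a polynomial of degree $2r$ that dominates the support function of $\Gamma$. The upper bound is unconditional and is attained by a gradient-based algorithm that is not told $\Gamma$. The lower bound assumes the planted constraint satisfaction conjecture of Feldman, Perkins, and Vempala, and is unconditional for two natural classes of learners. Without computational limits, the optimal constant for every $\alpha>1$ is the Gaussian width of $\Gamma$, which is strictly smaller unless $\Gamma$ is a point.

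## 1 Introduction

A *meta-learner* uses experience from earlier tasks to learn later ones faster [6]. In *gradient-based meta-learning* (GBML) this experience is stored in the settings of a descent method, most often its starting point [15]. Whether this helps depends on how the tasks are related, and on whether the relation can be expressed through those settings.

Online convex optimization offers a way to study this without distributional assumptions. The ARUBA framework of Khodak, Balcan, and Talwalkar [20] learns an initialization, a learning rate, and a full preconditioning matrix. It thereby exploits task parameters that lie near a point or in an ellipsoid. Many relations are poorly described by an ellipsoid: the parameters may form clusters, be sparse in a shared dictionary, or be low-rank matrices in a shared basis. General guarantees for such relations rely on exponential weights over all representations [2] or on exact non-convex minimization [21].

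This leaves a basic question: *for a given task relation and a given number of tasks, what is the least regret that an efficient meta-learner can achieve?* We answer it, including the leading constant, in terms of a decreasing sequence of **moment widths** $w_2(\Gamma)\ge w_4(\Gamma)\ge\cdots$ of the set $\Gamma$ describing the relation.

- **Adapting to an Unknown Task Relation:** We generalize preconditioned gradient descent to a method parameterized by a polynomial, and we meta-learn that polynomial. At degree $2r$ the task-averaged regret approaches $w_{2r}(\Gamma)\sqrt m$ at rate $\tilde{\mathcal O}(\sqrt{d^r/T})$ in the number of tasks $T$, simultaneously for all $\Gamma$.
- **Matching Lower Bounds:** Under a conjecture of Feldman, Perkins, and Vempala [14], no polynomial-time learner improves on $w_{2r}(\Gamma)$ with $d^{r+1-\Omega(1)}$ tasks, even if it knows $\Gamma$. The optimal regret is thus a staircase in $\log T/\log d$. On its first step, no efficient method beats the best initialization and preconditioner.
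- **The Price of Efficiency:** With unlimited computation, $d^{1+o(1)}$ tasks suffice to reach the Gaussian width, which is optimal. For sparse combinations of $k$ shared atoms the optimal constant is $\Theta(\sqrt{\log k})$ without computational limits, $\Theta_r(k^{1/(2r)})$ on step $r$, and $\sqrt k$ for preconditioned gradient descent.

### 1.1 Related Work

**Online Meta-Learning:** Efficient algorithms are known for learning an initialization, a preconditioner, or a linear feature map [10, 12, 20]. These correspond to degree two in our hierarchy. Our benchmark is a version of the compound regret of Alquier, Mai, and Pontil [2] for linear representations. The normalization by the top eigenvalue of each task's empirical covariance follows Maurer, Pontil, and Romera-Paredes [21]. When the geometry is *known*, mirror descent with a suitable regularizer is near-optimal [26], and Gatmiry, Schneider, and Jegelka [17] compute such a regularizer in exponential time. To our knowledge, no earlier work characterizes efficient regret for general task relations.

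**Computation and Regret:** Rakhlin and Sridharan [25] use the Lasserre hierarchy to trade time for regret when constraints and side information come from a known distribution. Conditional lower bounds are known for particular online problems [3, 4]. Reductions from random constraint satisfaction problems (CSPs) to learning appear in [5, 11]. The closest precedent for our staircase is the stepwise trade-off for refuting random CSPs, due to Allen, O'Donnell, and Witmer [1] and Kothari et al. [22], which is governed by distributions of limited independence. Our upper bound must hold for adversarial convex losses revealed online. The duality between moment matching and polynomial approximation is also central in pseudorandomness and agnostic learning [7, 13, 18].

**Tools:** Our meta-update is matrix multiplicative weights with the second-order correction of Steinhardt and Liang [27]; see [19] for a related use in matrix prediction. We also use a potential of the kind found in unconstrained online learning [23] and in Pinelis's martingale bounds [24], and the correspondence between martingale inequalities and pathwise strategies [8, 16].

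## 2 Moment-Width Analysis

There are $T$ tasks, each a sequence of $m$ convex $G$-Lipschitz losses $\ell_{t,i}:\mathbb R^d\to\mathbb R$, with $G\ge1$. In round $i$ of task $t$ the learner plays $\theta_{t,i}\in\mathbb R^d$ and sees a subgradient $g_{t,i}\in\partial\ell_{t,i}(\theta_{t,i})$. Vectors carry the Euclidean norm and matrices the spectral norm. We write $v_{1:i}=v_1+\dots+v_i$.

A **task relation** is a nonempty compact subset $\Gamma$ of the unit ball of $\mathbb R^k$. Fix $L\ge\sqrt k$. A representation $U\in\mathbb R^{d\times k}$ is **admissible** if, for all $t$ and $i$,
$$\|U\|\le1,\qquad \|U^\top g_{t,i}\|\le L,\qquad \frac1m\sum_{i=1}^mU^\top g_{t,i}g_{t,i}^\top U\preceq I_k .$$
This fixes the scale of the problem. In linear prediction with a 1-Lipschitz loss, $g_{t,i}$ is the feature vector times a scalar in $[-1,1]$, so it suffices that the features satisfy these conditions. Having $d$ features of unit variance corresponds to $G=\sqrt d$.

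The **task-averaged regret** compares the learner to the best representation in hindsight:
$$\bar{\mathbf R}_T(\Gamma)=\sup_{U\text{ admissible}}\ \frac1T\sum_{t=1}^T\max_{\gamma\in\Gamma}\sum_{i=1}^m\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(U\gamma)\big).$$
Learning each task separately guarantees $\mathcal O(G\sqrt m)$. Throughout we set
$$x_{t,i}=-\frac{g_{t,i}}{\sqrt m},\qquad s_t=x_{t,1:m},\qquad y_t=U^\top s_t,\qquad \mathrm{Gain}_t=\sum_{i=1}^m\langle\theta_{t,i},x_{t,i}\rangle .$$
By convexity, with equality for linear losses,
$$\sum_{i=1}^m\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(U\gamma)\big)\le\sqrt m\,\big(\langle\gamma,y_t\rangle-\mathrm{Gain}_t\big).\tag{1}$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, let $h_\Gamma(y)=\max_{\gamma\in\Gamma}\langle\gamma,y\rangle$, and let $\mathcal P_p(\mathbb R^k)$ be the space of polynomials of degree at most $p$.

**Definition 2.1.** The **Gaussian width** of $\Gamma$ is $w(\Gamma)=\mathbb E\,h_\Gamma(\xi)$. For an integer $r\ge1$, its **moment width** of degree $2r$ is
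$$w_{2r}(\Gamma)=\inf\big\{\mathbb E\,P(\xi):\ P\in\mathcal P_{2r}(\mathbb R^k),\ P\ge h_\Gamma\text{ on }\mathbb R^k\big\}.$$

Any random vector $Z$ with Gaussian moments up to degree $2r$ satisfies $\mathbb E\,h_\Gamma(Z)\le w_{2r}(\Gamma)$.

**The Case of Preconditioned Gradient Descent:** For $H\succ0$, the quadratic $c+\langle\phi,y\rangle+\frac12y^\top Hy$ dominates $h_\Gamma$ exactly when $c\ge\frac12\|\gamma-\phi\|_{H^{-1}}^2$ for all $\gamma\in\Gamma$. Hence
$$w_2(\Gamma)=\inf_{\phi,\ H\succ0}\ \max_{\gamma\in\Gamma}\ \tfrac12\|\gamma-\phi\|^2_{H^{-1}}+\tfrac12\operatorname{Tr}H .$$
Up to the constant in the second term, this is the regret-upper-bound optimized in [20, Section 4], written in our normalization.

To state the main result, fix $\Gamma$, $L$, and $\alpha>1$, and take $G=\sqrt d$ and $T=\lceil d^\alpha\rceil$. The **value** of a possibly randomized learner is
$$\limsup_{m\to\infty}\ \limsup_{d\to\infty}\ \sup_{\text{losses}}\ \frac{\mathbb E\,\bar{\mathbf R}_T(\Gamma)}{\sqrt m}.$$
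A learner is **efficient** if, for each fixed $m$, its running time and the norms of its actions are polynomial in $d$. Let $\mathrm{OPT}_\alpha(\Gamma)$ be the infimum of the values of all learners, and $\mathrm{OPT}^{\rm eff}_\alpha(\Gamma)$ the infimum over efficient ones. In both cases the learner may depend on $\Gamma$.

**Theorem 2.1.** *Let $\Gamma$ be any task relation and $r\ge1$ an integer.*

1. *If $\alpha>r$ then $\mathrm{OPT}^{\rm eff}_\alpha(\Gamma)\le w_{2r}(\Gamma)$.*
2. *If $\alpha<r+1$ and Conjecture 4.1 holds then $\mathrm{OPT}^{\rm eff}_\alpha(\Gamma)\ge w_{2r}(\Gamma)$.*
3. *For every $\alpha>1$ we have $\mathrm{OPT}_\alpha(\Gamma)=w(\Gamma)$.*

The three parts are the subjects of Sections 3, 4, and 5. The next proposition, proved in Appendix C, describes the resulting staircase.

**Proposition 2.1.**

1. *The infimum defining $w_{2r}(\Gamma)$ is attained. We have $w_2(\Gamma)\le\sqrt k$ and $w_{2r}(\Gamma)\downarrow w(\Gamma)$. Unless $\Gamma$ is a point, $w_{2r}(\Gamma)>w(\Gamma)$ for every $r$.*
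2. *For the $\ell_1$ ball of $\mathbb R^k$, $w_2=\sqrt k$ and $w_{2r}=\Theta_r(k^{1/(2r)})$.*
3. *For the nuclear-norm ball of $l\times l$ matrices, $w_2=l$ and $w_{2r}=\mathcal O_r(l^{1/2+1/(2r)})$.*

Under the conjecture, then, every relation other than a single point has a computational gap at every polynomial number of tasks. The gap tends to zero as the exponent grows.

## 3 Adapting to an Unknown Task Relation

**The Within-Task Method:** Let $\partial_x$ denote the derivative in direction $x$. Given $f_0=f\in\mathcal P_{2r}(\mathbb R^d)$, **polynomial descent** plays
$$\theta_i=\nabla f_{i-1}(0)\qquad\text{and updates}\qquad f_i=f_{i-1}+\partial_{x_i}f_{i-1}.\tag{2}$$
For $f(v)=\langle\phi,v\rangle+\frac12v^\top Hv$ this gives $\theta_i=\phi+Hx_{1:i-1}$, which is preconditioned gradient descent. In general $\langle\theta_i,x_i\rangle=f_i(0)-f_{i-1}(0)$, so the gain on a sequence $x=(x_1,\dots,x_m)$ is exactly
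$$\Lambda_x(f)=\Big[\prod_{i=1}^m(1+\partial_{x_i})f\Big](0)-f(0).\tag{3}$$
This is *linear* in $f$. Choosing $f$ is therefore an online linear optimization problem.

**The Meta-Update:** We give polynomials the inner product in which the monomials $\psi_\beta(v)=v^\beta/\sqrt{\beta!}$ are orthonormal, and write $\|f\|$ for its norm. Let $\psi$ be the vector of these monomials of degree at most $r$ on $\mathbb R^d$, and let $N=2\binom{d+r}r$. For a block-diagonal $N\times N$ matrix $W=\operatorname{Diag}(W^+,W^-)$ define
$$f_W=\psi^\top(W^+-W^-)\psi,\qquad M_t=\big(\Lambda_{x_t}(\psi_\beta\psi_{\beta'})\big)_{\beta,\beta'},\qquad X_t=\operatorname{Diag}(M_t,-M_t).$$
Then $\Lambda_{x_t}(f_W)=\operatorname{Tr}(WX_t)$.

To handle tasks on which $s_t$ is very large, we add to each action a small multiple of the safeguard
$$v_i(s)=\frac{\sqrt m\,\sinh(1/\sqrt m)}{G\cosh^i(1/\sqrt m)}\,\sinh\!\Big(\frac{\|s\|}G\Big)\frac s{\|s\|},\qquad v_i(0)=0 .$$
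Let $B(u)=2(4r)^r(G(u+2))^{2r}$. Let $u_0=C_r\log(2GT)$, with the constant $C_r$ large enough that
$$e^u/4-1\ge T\big(Gu+TB(u)\big)\qquad\text{for all }u\ge u_0.\tag{4}$$
Finally set
$$\varepsilon=\sqrt{B(u_0)\log(NT)/T}=\tilde{\mathcal O}\big(G^r/\sqrt T\big),\qquad \eta=\varepsilon/B(u_0).$$

> **Algorithm 1: Meta-learned polynomial descent at level $r$.**
> Set $A_1=0\in\mathbb R^{N\times N}$. For each task $t=1,\dots,T$:
>
> 1. Set $W_t=Te^{A_t}/(NT+\operatorname{Tr}e^{A_t})$ and $f\leftarrow f_{W_t}$.
> 2. For $i=1,\dots,m$: play $\theta_{t,i}=\nabla f(0)+v_i(x_{t,1:i-1})/T$, observe $x_{t,i}$, and set $f\leftarrow f+\partial_{x_{t,i}}f$.
> 3. If $\|s_t\|\le u_0G$, set $A_{t+1}=A_t+\eta X_t-\eta^2X_t^2$. Otherwise set $A_{t+1}=A_t$.

The algorithm is deterministic. It takes $(d+1)^{\mathcal O(r)}$ arithmetic operations per round and one matrix exponential per task. It does not use $\Gamma$, $k$, $L$, or the optimal action of any task.

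We write $a\lesssim b$ if $a\le(2k)^cb$ for some $c$ depending only on $r$. Let $P^*(\gamma)=\sup_y\langle\gamma,y\rangle-P(y)$ and $\|P\|_{L^2}^2=\mathbb E\,P(\xi)^2$.

**Theorem 3.1.** *There is $\kappa\lesssim1$ such that the following holds on every run of Algorithm 1. Let $U$ be admissible, let $\gamma_1,\dots,\gamma_T$ lie in the unit ball of $\mathbb R^k$, let $P\in\mathcal P_{2r}(\mathbb R^k)$, and put $K=1+\|P\|_{L^2}$. Let $(\lambda,\delta)$ be either $(1,L/\sqrt m)$ or $(2\sqrt r,0)$. If $\kappa K(\varepsilon+\delta)\le1$, then*
$$\frac1{T\sqrt m}\sum_{t,i}\big(\ell_{t,i}(\theta_{t,i})-\ell_{t,i}(U\gamma_t)\big)\le\frac1T\sum_{t=1}^TP^*(\gamma_t)+\mathbb E\,P(\lambda\xi)+\kappa K(\varepsilon+\delta).$$

This is an average regret-upper-bound in the sense of [20]. The regularizer $P^*$ is chosen in hindsight among the conjugates of all polynomials of degree $2r$, convex or not.

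The proof uses four lemmas, proved in Appendix B. Put $q(y)=(1+\|y\|^2)^r$. The first lemma converts any dominating polynomial into a strategy, by Gaussian smoothing.

**Lemma 3.1.** *Let $z_1,\dots,z_m\in\mathbb R^k$ satisfy $\sum_iz_iz_i^\top\preceq I$, and let $y=z_{1:m}$. Suppose either that $\lambda=1$ and $\max_i\|z_i\|\le\delta\le1$, or that $\lambda=2\sqrt r$ and $\delta=0$. Let $P\in\mathcal P_{2r}(\mathbb R^k)$ dominate a convex function $h$, and let $f=\mathbb E\,P(\cdot+\lambda\xi)$. Then $\|f\|\lesssim\|P\|_{L^2}$ and*
$$h(y)-\mathbb E\,P(\lambda\xi)-\Lambda_z(f)\lesssim\delta\,\|f\|\,q(y).$$

The second explains why $d^r$ tasks suffice to learn a polynomial with $d^{2r}$ coefficients. The matrix $M_t$ can have norm of order $G^{2r}$, but in the directions used by the comparator it only has size $G^r$.

**Lemma 3.2.** *Let $u_t=\|s_t\|/G$. Then $\|M_t\|\le B(u_t)$. If $U$ is admissible, $b\in\mathcal P_r(\mathbb R^k)$, and $\mathbf b$ is the coefficient vector of $b\circ U^\top$ in the basis $\psi$, then $\|\mathbf b\|\le\|b\|$ and $\|M_t\mathbf b\|^2\lesssim B(u_t)\,q(y_t)\,\|b\|^2$.*

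**Lemma 3.3.** *Let $S=\{t:u_t\le u_0\}$ and suppose $\varepsilon\le\frac12$. For every $W\succeq0$ with $\operatorname{Tr}W\le T$,*
$$\sum_{t\in S}\operatorname{Tr}(W_tX_t)\ge\sum_{t\in S}\big(\operatorname{Tr}(WX_t)-\eta\operatorname{Tr}(WX_t^2)\big)-\frac{1+\operatorname{Tr}(W)\log(NT)}\eta .$$

**Lemma 3.4.** *On every task, $\sum_i\langle v_i(x_{t,1:i-1}),x_{t,i}\rangle\ge e^{u_t}/4-1$.*

*Proof of Theorem 3.1.* We may assume that every $P^*(\gamma_t)$ is finite. Put $\mathbf U_t=P^*(\gamma_t)+\mathbb E\,P(\lambda\xi)$, and note that $\mathbf U_t\ge\mathbb E\langle\gamma_t,\lambda\xi\rangle=0$. By (1) it suffices to show
$$\sum_{t=1}^T\big(\langle\gamma_t,y_t\rangle-\mathrm{Gain}_t-\mathbf U_t\big)\lesssim TK(\varepsilon+\delta).\tag{5}$$
For $t\notin S$, Lemmas 3.2 and 3.4, the bound $\operatorname{Tr}W_t\le T$, and (4) give
$$\mathrm{Gain}_t\ge-TB(u_t)+(e^{u_t}/4-1)/T\ge\|s_t\|\ge\langle\gamma_t,y_t\rangle .$$
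These tasks contribute at most zero to (5).

For the tasks in $S$ we construct a comparator. Let $\tau\in[0,K]$, to be chosen below, and let $f=\mathbb E\,(P+\tau q)(\cdot+\lambda\xi)$. Then $\|f\|\lesssim K$ uniformly in $\tau$. Each monomial of degree at most $2r$ is a product $ab$ of monomials of degree at most $r$, and $4ab=(a+b)^2-(a-b)^2$. Since $f$ has at most $(k+1)^{2r}$ terms, we can write
$$f=\sum_j\pm b_j^2,\qquad b_j\in\mathcal P_r(\mathbb R^k),\qquad\sum_j\|b_j\|^2\lesssim K .$$
Let $\mathbf b_j$ be the coefficient vector of $b_j\circ U^\top$, and let $W^\pm$ be the sum of $\mathbf b_j\mathbf b_j^\top$ over the terms with sign $\pm$. Then $f_W=f\circ U^\top$, and Lemma 3.2 gives
$$\operatorname{Tr}W\lesssim K,\qquad \eta\operatorname{Tr}(WX_t^2)=\eta\sum_j\|M_t\mathbf b_j\|^2\lesssim\varepsilon Kq(y_t)\quad\text{for }t\in S .$$

By the chain rule, $\operatorname{Tr}(WX_t)=\Lambda_z(f)$ for $z_i=U^\top x_{t,i}$. The polynomial $P+\tau q$ dominates the convex function $\langle\gamma_t,\cdot\rangle-P^*(\gamma_t)+\tau q$. So by Lemma 3.1 there is $\kappa_1\lesssim1$, independent of $\tau$, such that for $t\in S$
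$$\operatorname{Tr}(WX_t)-\eta\operatorname{Tr}(WX_t^2)\ge\langle\gamma_t,y_t\rangle-\mathbf U_t-\tau\,\mathbb E\,q(\lambda\xi)+\big(\tau-\kappa_1K(\varepsilon+\delta)\big)q(y_t).$$
Choose $\tau=\kappa_1K(\varepsilon+\delta)$, which removes the last term. For $\kappa$ large enough, the hypothesis ensures that $\tau\le K$, $\delta\le1$, $\varepsilon\le\frac12$, and $\operatorname{Tr}W\le\kappa K\le1/\varepsilon\le T$.

By Lemma 3.4, $\mathrm{Gain}_t\ge\operatorname{Tr}(W_tX_t)-1/T$. Lemma 3.3 now bounds the left side of (5) by
$$T\tau\,\mathbb E\,q(\lambda\xi)+\frac{1+\operatorname{Tr}(W)\log(NT)}\eta+1 .$$
Since $\mathbb E\,q(\lambda\xi)\lesssim1$ and $\log(NT)/\eta=\varepsilon T\ge1$, this proves (5). ∎

**Corollary 3.1.** *There is $\kappa\lesssim1$ such that, simultaneously for all task relations $\Gamma\subset\mathbb R^k$, Algorithm 1 satisfies*
$$\bar{\mathbf R}_T(\Gamma)\le\big(w_{2r}(\Gamma)+\kappa\varepsilon\big)\sqrt m+\kappa L\qquad\text{if }\ \kappa(\varepsilon+L/\sqrt m)\le1,$$
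$$\bar{\mathbf R}_T(\Gamma)\le\big(2\sqrt r\,w_{2r}(\Gamma)+\kappa\varepsilon\big)\sqrt m\qquad\text{if }\ \kappa\varepsilon\le1 .$$

*Proof.* Let $P_0$ attain $w_{2r}(\Gamma)$, and take $P=\lambda P_0(\cdot/\lambda)$. Then $P\ge h_\Gamma$, so $P^*\le0$ on $\Gamma$, and $\mathbb E\,P(\lambda\xi)=\lambda w_{2r}(\Gamma)$. By Claims A.1 and A.2, $\|P\|_{L^2}\lesssim1$. Apply Theorem 3.1. ∎

The second bound holds for every $m\ge1$, so it covers short tasks. In both bounds the number of tasks required is independent of $m$ and polynomial in $k$.

If $G=\sqrt d$ and $\alpha>r$, then $\varepsilon\to0$ as $d\to\infty$. The first bound then proves part 1 of Theorem 2.1. Finite precision causes no difficulty: (5) holds for arbitrary gradient sequences, and rounding each action by $\zeta$ changes $\mathrm{Gain}_t$ by at most $\zeta G\sqrt m$.

## 4 Matching Lower Bounds for Efficient Meta-Learners

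A *clause* on $n$ variables consists of distinct indices $j_1,\dots,j_m\in[n]$ and signs $\chi_1,\dots,\chi_m\in\{\pm1\}$. Its value under $\sigma\in\{\pm1\}^n$ is $\omega=(\chi_i\sigma_{j_i})_{i\le m}$. Under the *null* distribution the clause is uniform. Under the distribution *planted* with $\sigma$ and a law $\mu$ on $\{\pm1\}^m$, the indices are uniform and, independently, $\omega\sim\mu$. We call $\mu$ *$p$-wise uniform* if all its marginals on at most $p$ coordinates are uniform.

We use the following consequence of [14, Conjecture 1.5].

**Conjecture 4.1** (Feldman, Perkins, and Vempala). *Let $\mu$ be a $p$-wise uniform law on $\{\pm1\}^m$ with full support, and let $\alpha<(p+1)/2$. No randomized polynomial-time algorithm, given $\mathcal O(n^\alpha)$ independent clauses, decides whether they are null or planted with success probability at least $2/3$ in each case, for all $\sigma$ and all large $n$.*

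Full support means that a constant fraction of the clauses are uniform noise, which defeats Gaussian elimination. The conjecture is supported by statistical query [14] and sum-of-squares [22] lower bounds.

**From Clauses to Tasks:** Let $k$ divide $m$, let $d=kn$, and index coordinates by $[k]\times[n]$. Assign round $i$ to the block $a(i)\in[k]$ congruent to $i$ modulo $k$. A clause defines a task with linear losses whose gradients are
$$g_i=-\sqrt d\,\chi_i\,e_{(a(i),j_i)} .$$
Let the $a$-th column of $U_\sigma$ equal $\sigma/\sqrt n$ on block $a$ and zero elsewhere. These columns are orthonormal, and $U_\sigma^\top g_i=-\sqrt k\,\omega_ie_{a(i)}$. Thus *every $U_\sigma$ is admissible for every list of clauses*, and
$$U_\sigma^\top s=Y(\omega):=\sqrt{k/m}\,\sum_{i=1}^m\omega_ie_{a(i)} .$$
If $\omega_t$ is the value of clause $t$ under $\sigma$, then equality in (1) gives
$$\frac{\bar{\mathbf R}_T(\Gamma)}{\sqrt m}\ge\frac1T\sum_{t=1}^T\big(h_\Gamma(Y(\omega_t))-\mathrm{Gain}_t\big).\tag{6}$$

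Let $V_r(m)$ be the maximum of $\mathbb E_\mu h_\Gamma(Y)$ over $(2r+1)$-wise uniform laws $\mu$. The next lemma, proved in Appendix C, links it to the moment width. The extra degree of uniformity costs nothing, and this is why each step of the staircase extends all the way to $d^{r+1}$.

**Lemma 4.1.** *As $m\to\infty$ along multiples of $k$, $\liminf V_r(m)\ge w_{2r}(\Gamma)$.*

*Proof of Theorem 2.1, part 2.* Suppose that an efficient learner has value below $w_{2r}(\Gamma)-4\beta$ for some $\beta>0$. By Lemma 4.1, after mixing in a little of the uniform law, we can fix $m$ and a $(2r+1)$-wise uniform $\mu$ of full support such that:

- $\mathbb E_\mu h_\Gamma(Y)\ge w_{2r}(\Gamma)-\beta$;
- for all large $d$, the learner has $\mathbb E\,\bar{\mathbf R}_T(\Gamma)\le(w_{2r}(\Gamma)-4\beta)\sqrt m$ on every loss sequence.

For a list $I$ of $T$ clauses, let $\mathsf g(I)$ be the mean of $\frac1T\sum_t\mathrm{Gain}_t$ over the learner's coins. By (6), for every $I$ and $\sigma$,
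$$\mathsf g(I)\ge\frac1T\sum_th_\Gamma(Y(\omega_t))-w_{2r}(\Gamma)+4\beta .$$
For planted $I$, Hoeffding's inequality therefore gives $\mathsf g(I)\ge2\beta$ with probability $1-o(1)$.

Since $\|Y\|\le\sqrt m$, the same display gives $\mathsf g(I)\ge-C$ for all $I$, where $C=\sqrt m+\sqrt k$. For null $I$, each sign is uniform given the past and the current index, so $\mathbb E\,\mathsf g(I)=0$. Markov's inequality gives $\Pr(\mathsf g(I)\ge\beta)\le C/(C+\beta)$, a constant below one.

The actions are polynomially bounded, so polynomially many runs estimate $\mathsf g(I)$ within $\beta/4$ with probability $1-o(1)$. Take a large constant number of independent lists, and answer "planted" if all the estimates exceed $3\beta/2$. This polynomial-time test uses $\mathcal O(n^\alpha)$ clauses and succeeds with probability at least $2/3$ in each case. As $\alpha<r+1$, it contradicts Conjecture 4.1 with $p=2r+1$. ∎

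**Unconditional Lower Bounds:** For two classes of learners no conjecture is needed. In the next theorem, proved in Appendix D, the indices of a clause are drawn independently, so they may repeat.

**Theorem 4.1.** *Fix a multiple $m$ of $k$ and let $d=kn\to\infty$. In each of the following cases, a deterministic learner suffers $\bar{\mathbf R}_T(\Gamma)\ge(V_r(m)-o(1))\sqrt m$ on some sequence of $\sqrt d$-Lipschitz linear losses.*

1. *Its actions are polynomials of degree at most $2r$ in the gradients of the current task, with coefficients fixed before that task begins. Here $T$ and the running time are arbitrary.*
2. *We have $T=\lceil d^\alpha\rceil$ with $\alpha<r+1$. Each action is a sum of functions that each depend on the current task and on at most $n^c$ earlier ones, for a constant $0\le c<1-\frac\alpha{r+1}$. Under the null distribution, $\max_{t,i}\mathbb E\|\theta_{t,i}\|^2\le n^{o(1)}$.*

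By part 1, unprojected gradient descent cannot beat $w_2(\Gamma)$, however its initialization and preconditioner are learned and however many tasks are available.

## 5 Meta-Learning without Computational Limits

On null clauses every learner has expected gain zero. By (6) and the central limit theorem, $\mathrm{OPT}_\alpha(\Gamma)\ge w(\Gamma)$ for all $\alpha$. This holds even if the learner is told $U$. Conversely, slightly more than $d$ tasks suffice to reach any step of the staircase.

**Theorem 5.1.** *Fix $\Gamma$, $L$, $r$, and a sufficiently large $m$. Let $d\to\infty$ with $G=\sqrt d$ and $T/(d\log^2d)\to\infty$. There is a deterministic learner that, for some $\kappa\lesssim1$, achieves on all loss sequences*
$$\bar{\mathbf R}_T(\Gamma)\le(w_{2r}(\Gamma)+o(1))\sqrt m+\kappa L .$$

The proof is in Appendix E. Letting $m\to\infty$ and then $r\to\infty$, and using Proposition 2.1, gives part 3 of Theorem 2.1.

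## 6 Conclusion

Under the planted CSP conjecture, the moment widths give the exact leading regret of efficient online meta-learning for every relation in an unknown linear representation. Each further factor of $d$ in the number of tasks buys two more degrees of the dominating polynomial. Learning an initialization and a preconditioner is the first level of this hierarchy.

The results have three limitations. The actions of Algorithm 1 are unconstrained, and we do not know whether the same constants are attainable in a prescribed bounded domain. In our hard environments the tasks are i.i.d. but the losses within a task are not, so the lower bounds do not cover the statistical model of [6]. Finally, the characterization takes $d\to\infty$ and then $m\to\infty$ with $\Gamma$ fixed, although the guarantees for Algorithm 1 are non-asymptotic.

## References

[1] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS, 2015.

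[2] P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017.

[3] A. Assos, A. Brahmbhatt, E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[4] P. Awasthi, M. Charikar, K. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.

[5] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[6] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[7] L. Bazzi. Polylogarithmic independence can fool DNF formulas. SIAM J. Comput., 2009.

[8] M. Beiglböck, M. Nutz. Martingale inequalities and deterministic counterparts. Electron. J. Probab., 2014.

[9] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.

[10] B. Bullins, E. Hazan, A. Kalai, R. Livni. Generalize across tasks: Efficient algorithms for linear representation learning. ALT, 2019.

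[11] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.

[12] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.

[13] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

[14] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput., 2018. arXiv:1311.4821.

[15] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[16] D. Foster, A. Rakhlin, K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT, 2018.

[17] K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

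[18] A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC, 2023.

[19] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[20] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[21] A. Maurer, M. Pontil, B. Romera-Paredes. Sparse coding for multitask and transfer learning. ICML, 2013.

[22] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[23] H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. COLT, 2014.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[25] A. Rakhlin, K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. COLT, 2015.

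[26] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

[27] J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.

[28] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

[29] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Background on Polynomials

On $\mathcal P_{2r}$ the operators $\partial_x$ commute, and any product of more than $2r$ of them vanishes. Identities between formal power series therefore apply to them. Taylor's formula gives $e^{\partial_x}f=f(\cdot+x)$. Averaging over a Gaussian $x$ gives, for $\Sigma\succeq0$,
$$\exp\Big(\tfrac12\sum_{j,l}\Sigma_{jl}\partial_j\partial_l\Big)f=\mathbb E\,f(\cdot+\Sigma^{1/2}\xi).\tag{7}$$
We write $\Delta$ for the Laplacian. By the chain rule, $\Lambda_x(F\circ A)=\Lambda_{(Ax_i)_i}(F)$ for every linear map $A$.

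**Claim A.1.** *Let $f$ have degree at most $p$.*

1. *$\|\partial_xf\|\le\sqrt p\,\|x\|\|f\|$ and $|f(y)|\le\|f\|(1+\|y\|^2)^{p/2}$.*
2. *$\|f\circ A\|\le\max\{1,\|A\|\}^p\|f\|$ for linear $A$. The norm is multiplicative on polynomials in disjoint sets of variables.*
3. *For $P\in\mathcal P_{2r}(\mathbb R^k)$ and $|c|\le2r$, we have $\|e^{c\Delta}P\|\lesssim\|P\|$ and $\|P\|\lesssim\|P\|_{L^2}\lesssim\|P\|$.*

*Proof.* Checking on monomials shows that $\|f\|^2=\sum_j\|\nabla^jf(0)\|_F^2/j!$. Parts 1 and 2 follow from this formula, Cauchy–Schwarz, and the definition of the basis.

For part 3, $\|\Delta\|\le2rk$ and $\Delta^{r+1}=0$, which bounds $e^{c\Delta}$. Moreover, $e^{\Delta/2}$ maps the orthonormal Hermite polynomials to the $\psi_\beta$, so $\|P\|_{L^2}=\|e^{\Delta/2}P\|$. ∎

For a polynomial $F$ of degree $p$ in independent Gaussians or uniform signs, hypercontractivity gives $\|F\|_{L^4}\le3^{p/2}\|F\|_{L^2}$ [29]. By Hölder's inequality,
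$$\|F\|_{L^2}\le3^p\|F\|_{L^1}.\tag{8}$$

**Claim A.2.** *We have $w_{2r}(\Gamma)\le\sqrt k$, and the infimum defining it is attained by some $P_0$ with $\|P_0\|_{L^2}\le3^{2r+1}\sqrt k$.*

*Proof.* The polynomial $(\|y\|^2+k)/(2\sqrt k)$ is feasible and has mean $\sqrt k$. Every feasible $P$ satisfies $P(y)\ge-\|y\|$. If its mean is at most $\sqrt k$, then $\|P\|_{L^1}\le3\sqrt k$. By (8), these polynomials obey the stated bound and form a compact set. ∎

## B Guarantees for Polynomial Descent

*Proof of Lemma 3.1.* By (7), $f=e^{\lambda^2\Delta/2}P$, so $\|f\|\lesssim\|P\|_{L^2}$ by Claim A.1. Also $f(0)=\mathbb E\,P(\lambda\xi)$. Put $D_j=\sum_i\partial_{z_i}^j$ and $Q=\sum_iz_iz_i^\top$.

*Case $\lambda=1$.* Expanding each logarithm gives
$$\prod_i(1+\partial_{z_i})=e^{\partial_y}e^{-D_2/2}e^R,\qquad R=\sum_{j=3}^{2r}\frac{(-1)^{j-1}}jD_j .$$
Since $\sum_i\|z_i\|^2\le k$, we have $\|D_j\|\le(2r)^{j/2}k\delta^{j-2}$ for $j\ge2$. The exponential series terminate, so $\|e^{-D_2/2}(e^R-1)\|\lesssim\delta$. By (3) and Claim A.1,
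$$\big|\Lambda_z(f)+f(0)-(e^{-D_2/2}f)(y)\big|\lesssim\delta\|f\|q(y).$$
By (7), $Q\preceq I$, and Jensen's inequality for $h$,
$$(e^{-D_2/2}f)(y)=\mathbb E\,P\big(y+(I-Q)^{1/2}\xi\big)\ge h(y).$$

*Case $\lambda=2\sqrt r$.* The Gauss–Hermite rule with $r+1$ nodes $a_j$ and weights $\pi_j>0$ integrates polynomials of degree at most $2r+1$ exactly against the standard Gaussian. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt r$. Hence $|a_j|\le\lambda$.

Let $\zeta$ equal $\lambda a_j$ with probability $\pi_j(1+a_j/\lambda)$. For a scalar standard Gaussian $\xi_1$,
$$\mathbb E\big[e^{u\lambda\xi_1}(1+\xi_1/\lambda)\big]=(1+u)e^{\lambda^2u^2/2}.$$
By exactness of the rule, the series $\mathbb E\,e^{u\zeta}$ agrees with the right side through order $2r$. In particular $\mathbb E\,\zeta=1$, and $(1+\partial_z)e^{\lambda^2\partial_z^2/2}F=\mathbb E\,F(\cdot+\zeta z)$ for all $F\in\mathcal P_{2r}$.

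Now write $e^{\lambda^2\Delta/2}=e^{\lambda^2(\Delta-D_2)/2}\prod_ie^{\lambda^2\partial_{z_i}^2/2}$, and take independent copies $\zeta_i$ of $\zeta$. By Jensen's inequality,
$$\Lambda_z(f)+f(0)=\mathbb E\,P\Big(\sum_i\zeta_iz_i+\lambda(I-Q)^{1/2}\xi\Big)\ge h(y).\qquad∎$$

*Proof of Lemma 3.2.* For a sequence $x$, put $\rho(x)=1+\|x_{1:m}\|+(\sum_i\|x_i\|^2)^{1/2}$. Let $U$ be any matrix and let $z_i=U^\top x_i$. We claim that for polynomials $a,b$ of degree at most $r$,
$$\big|\Lambda_x\big(a\cdot(b\circ U^\top)\big)\big|\le2(4r)^r\rho(x)^r\rho(z)^r\|a\|\|b\|.\tag{9}$$

Let $F(v,v')=a(\rho(x)v)\,b(\rho(z)v')$ and $\tilde x_i=(x_i/\rho(x),\,z_i/\rho(z))$. By the chain rule, the left side of (9) equals $|\Lambda_{\tilde x}(F)|$. By Claim A.1, $\|F\|\le\rho(x)^r\rho(z)^r\|a\|\|b\|$.

We have $\|\tilde x_{1:m}\|^2\le2$ and $\sum_i\|\tilde x_i\|^2\le2$. Hence $D_j=\sum_i\partial_{\tilde x_i}^j$ has norm at most $(4r)^{j/2}$ for every $j\ge1$. Let $E_j$ be the $j$-th elementary symmetric polynomial in the operators $\partial_{\tilde x_i}$. Newton's identity $jE_j=\sum_{l=1}^j(-1)^{l-1}D_lE_{j-l}$ gives $\|E_j\|\le(4r)^{j/2}$ by induction. Since $\Lambda_{\tilde x}(F)=\sum_{j=1}^{2r}(E_jF)(0)$, summing a geometric series proves (9).

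On task $t$ we have $\rho(x_t)\le G(u_t+2)$. Taking $U=I_d$ in (9) gives $\|M_t\|\le B(u_t)$. For admissible $U$ we have $\rho(z)\le1+\|y_t\|+\sqrt k$, so $\rho(z)^{2r}\lesssim q(y_t)$. Maximizing (9) over $\|a\|=1$ and squaring gives the bound on $\|M_t\mathbf b\|^2$. Finally, $\|\mathbf b\|\le\|b\|$ by Claim A.1. ∎

*Proof of Lemma 3.3.* Let $Z_t=NT+\operatorname{Tr}e^{A_t}$. For $t\in S$ we have $\|\eta X_t\|\le\frac12$, and $e^{u-u^2}\le1+u$ for $|u|\le\frac12$. The Golden–Thompson inequality gives
$$Z_{t+1}\le Z_t+\eta\operatorname{Tr}(e^{A_t}X_t)\le Z_t\exp\big(\eta\operatorname{Tr}(W_tX_t)/T\big).$$
Since $Z_1=NT(1+1/T)$, $Z_{T+1}\ge NT$, and $\operatorname{Tr}W\le T$,
$$\eta\sum_{t\in S}\operatorname{Tr}(W_tX_t)\ge T\log\frac{Z_{T+1}}{NT}-1\ge\operatorname{Tr}(W)\big(\lambda_{\max}(A_{T+1})-\log(NT)\big)-1 .$$
Use $\operatorname{Tr}(W)\lambda_{\max}(A_{T+1})\ge\operatorname{Tr}(WA_{T+1})$ and divide by $\eta$. ∎

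*Proof of Lemma 3.4.* Let $a=G/\sqrt m$, $s=x_{t,1:i-1}$, and $x=x_{t,i}$. Let $c=\langle s,x\rangle/(a\|s\|)\in[-1,1]$, with $c=0$ if $s=0$. Then
$$\|s+x\|^2\le\tfrac{1+c}2(\|s\|+a)^2+\tfrac{1-c}2(\|s\|-a)^2 .$$
The function $\cosh\sqrt{\cdot}$ is increasing and convex, so
$$\cosh\frac{\|s+x\|}G\le\cosh\frac{\|s\|}G\cosh\frac1{\sqrt m}+c\,\sinh\frac{\|s\|}G\sinh\frac1{\sqrt m}.$$
Thus $\Phi_i=\cosh(\|x_{t,1:i}\|/G)/\cosh^i(1/\sqrt m)$ satisfies $\Phi_i-\Phi_{i-1}\le\langle v_i(s),x\rangle$. Sum over $i$, using $\Phi_0=1$ and $\cosh^m(1/\sqrt m)\le\sqrt e<2$. ∎

## C Properties of the Moment Widths

*Proof of Lemma 4.1.* In this proof, expectations on the cube are under the uniform law unless marked otherwise. Pairwise uniformity gives $\mathbb E_\mu\|Y\|^2=k$, so $V_r(m)\le\sqrt k$. By linear programming duality, there is a multilinear $F\ge h_\Gamma\circ Y$ on $\{\pm1\}^m$, of degree at most $2r+1$, with $\mathbb E\,F=V_r(m)$.

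Average $F$ over permutations of the coordinates within each block. On the cube, an elementary symmetric polynomial of degree $j$ is a polynomial of degree $j$ in the sum of its variables. We may therefore assume that $F=P_m(Y)$ for some $P_m\in\mathcal P_{2r+1}(\mathbb R^k)$.

Since $F\ge-\|Y\|$, we have $\mathbb E|F|\le3\sqrt k$. By (8), $\mathbb E\,P_m(Y)^2$ is bounded uniformly in $m$. All moments of $Y$ converge to those of $\xi$, and the Gaussian Gram matrix of the monomials is positive definite. Hence the coefficients of $P_m$ are bounded for large $m$.

Pass to a subsequence along which $V_r(m)$ tends to its lower limit and $P_m\to P$. Then $\mathbb E\,P(\xi)=\liminf V_r(m)$. Every point of $\mathbb R^k$ is a limit of points in the ranges of $Y$, so $P\ge h_\Gamma$ everywhere.

If $P$ had a nonzero homogeneous part of degree $2r+1$, it would decrease like $-\|y\|^{2r+1}$ along some ray. This contradicts $P(y)\ge-\|y\|$. So $P\in\mathcal P_{2r}(\mathbb R^k)$, and $\mathbb E\,P(\xi)\ge w_{2r}(\Gamma)$. ∎

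*Proof of Proposition 2.1.* **Part 1.** Attainment and the bound $\sqrt k$ are Claim A.2. The widths clearly decrease and are at least $w(\Gamma)$.

By Lemma 4.1, for each $r$ there are $m_r\ge r$ and a $(2r+1)$-wise uniform $\mu_r$ with $\mathbb E_{\mu_r}h_\Gamma(Y)\ge w_{2r}(\Gamma)-1/r$. As $r\to\infty$, every moment of $Y$ under $\mu_r$ tends to the Gaussian one. So $Y$ converges to $\xi$ in law, with bounded second moment. Therefore $\mathbb E_{\mu_r}h_\Gamma(Y)\to w(\Gamma)$, and $w_{2r}(\Gamma)\to w(\Gamma)$.

If $w_{2r}(\Gamma)=w(\Gamma)$, the optimal polynomial equals $h_\Gamma$. A polynomial that is positively homogeneous of degree one is linear, so $\Gamma$ is a point.

**Parts 2 and 3.** The vector $\pm\sqrt k\,e_j$, with uniform sign and index, has Gaussian moments up to degree two. This gives $w_2=\sqrt k$ for both balls, where $k=l^2$ in part 3.

Suppose that $F\in\mathcal P_{2r}$ dominates $h_\Gamma^{2r}$, and let $\mathbb E\,F(\xi)=\nu^{2r}$ with $\nu>0$. By concavity of $u\mapsto u^{1/(2r)}$, the polynomial $(1-\frac1{2r})\nu+F/(2r\nu^{2r-1})$ dominates $h_\Gamma$. Hence $w_{2r}(\Gamma)\le\nu$. For the $\ell_1$ ball take $F=\sum_jy_j^{2r}$, whose mean is $k(2r-1)!!$. For the nuclear-norm ball take $F=\operatorname{Tr}((yy^\top)^r)$, whose mean is $\mathcal O_r(l^{r+1})$.

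It remains to prove the lower bound in part 2. We may assume that $k$ is large, since $w\ge\mathbb E|\xi_1|$. Let $H=(\mathbb E\,\xi_1^{i+j})_{0\le i,j\le r}$, let $a=c\,k^{1/(2r)}$, and let $v=(1,a,\dots,a^r)^\top$. For small $c=c(r)>0$ and large $k$, the Hankel matrix $H-vv^\top/k$ is positive definite. By the truncated Hamburger theorem, every positive definite Hankel matrix is the moment matrix of a positive measure on $\mathbb R$.

Adding an atom of mass $1/k$ at $a$ to this measure gives a probability law with Gaussian moments up to degree $2r$. If $Z$ has $k$ independent coordinates with this law, then $w_{2r}\ge\mathbb E\|Z\|_\infty\ge(1-1/e)a$. ∎

## D Unconditional Lower Bounds

*Proof of Theorem 4.1.* Let $\mu$ attain $V_r(m)$, draw $\sigma$ uniformly, and use planted clauses. By (6), it suffices to show that $\mathbb E\,\mathrm{Gain}_t=o(1)$ uniformly in $t$.

**Part 1.** Condition on $\sigma$, the earlier tasks, and the indices of task $t$. The signs are then $(2r+1)$-wise uniform. The term $\langle\theta_{t,i},x_{t,i}\rangle$ is $\chi_i$ times a polynomial of degree at most $2r$ in $\chi_1,\dots,\chi_{i-1}$, so it has mean zero.

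**Part 2.** Write $\mathbb E_0$ for the null expectation. The likelihood ratio of one clause is
$$\mathcal L_\sigma=2^m\mu(\omega)=1+\sum_{S\subset[m],\ |S|\ge2r+2}\hat\mu_S\prod_{i\in S}\omega_i,\qquad|\hat\mu_S|\le1 .$$
With $\varrho=\langle\sigma,\sigma'\rangle/n$, it follows that
$$\big|\mathbb E_0(\mathcal L_\sigma-1)(\mathcal L_{\sigma'}-1)\big|=\Big|\sum_{|S|\ge2r+2}\hat\mu_S^2\varrho^{|S|}\Big|\le2^m\varrho^{2r+2}.$$

The likelihood ratio of all $T$ clauses is $\sum_{J\subset[T]}\mathbb E_\sigma\prod_{t'\in J}(\mathcal L_\sigma^{(t')}-1)$, where $\mathcal L_\sigma^{(t')}$ is evaluated at clause $t'$. Its terms are orthogonal under the null. Put $D=n^c+1$. The variable $\mathrm{Gain}_t$ is orthogonal to the terms with $J=\emptyset$ or $|J|>D$.

For independent uniform $\sigma,\sigma'$ we have $\mathbb E\,\varrho^{2l}\le(2l/n)^l$. By Cauchy–Schwarz,
$$(\mathbb E\,\mathrm{Gain}_t)^2\le\mathbb E_0\mathrm{Gain}_t^2\sum_{1\le j\le D}\left(2^mT\Big(\frac{(2r+2)D}n\Big)^{r+1}\right)^j .$$
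The sum is $n^{-\Omega(1)}$ because $\alpha<(1-c)(r+1)$. Under the null the gain is a sum of martingale differences, so $\mathbb E_0\mathrm{Gain}_t^2\le\frac km\sum_i\mathbb E_0\|\theta_{t,i}\|^2\le n^{o(1)}$. ∎

## E The Computationally Unbounded Learner

The following standard fact, in the spirit of [8], turns a martingale inequality into a strategy.

**Claim E.1.** *Let $F(x_1,\dots,x_M)$ be a bounded function of points in a ball centered at $0$. Suppose that $\mathbb E\,F\le C$ for every finitely supported martingale difference sequence in the ball. Then some strategy $\theta_j=\theta_j(x_1,\dots,x_{j-1})$ satisfies $\sum_j\langle\theta_j,x_j\rangle\ge F-C$ on all sequences.*

*Proof.* Let $F_j(x_1,\dots,x_j)$ be the supremum of $\mathbb E\,F$ over finitely supported martingale continuations. Then $F_{j-1}$ is the value at $0$ of the concave envelope of $F_j$ in its last argument. A supergradient $\theta_j$ of that envelope at $0$ gives $F_j\le F_{j-1}+\langle\theta_j,x_j\rangle$. Sum over $j$. ∎

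*Proof of Theorem 5.1.* Let $P_0$ attain $w_{2r}(\Gamma)$. Apply Lemma 3.1 with $\lambda=1$ to $P_0+\tau q\ge h_\Gamma+\tau q$, choosing $\tau\lesssim L/\sqrt m$ to absorb the error term. For large $m$ this gives a polynomial $f$ with
$$\Lambda_z(f)\ge h_\Gamma(z_{1:m})-w_{2r}(\Gamma)-\kappa L/\sqrt m\tag{10}$$
whenever $z_i=U^\top x_{t,i}$ for an admissible $U$. Such sequences have $\|z_i\|\le1$.

Let $a_i(z_1,\dots,z_{i-1})\in\mathbb R^k$ be the actions (2) started from $f$, projected onto a ball of radius $A$. Choose $A$, independent of $d$, so that the projection is inactive when all $\|z_j\|\le1$.

Let $\mathcal N$ be a $(1/d)$-net of the spectral-norm unit ball of $\mathbb R^{d\times k}$, with $|\mathcal N|\le(3d)^{kd}$. For $U'\in\mathcal N$ put $z'_{t,i}=U'^\top x_{t,i}$ and $u_{t,i}=\langle a_i(z'_{t,1},\dots,z'_{t,i-1}),z'_{t,i}\rangle$. With $\eta=1/\log d$, define
$$F=\max_{U'\in\mathcal N}\sum_{t,i}\big(u_{t,i}-2\eta A^2\|z'_{t,i}\|^2\big).$$

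We bound $\mathbb E\,F$ when the $x_{t,i}$ are martingale differences of norm at most $\sqrt d$. Write $\mathbb E_-$ for expectation given the past, and drop the indices. As in [9], the inequality $e^{v-v^2/2}\le1+v+v^2/2$ shows that $\exp\sum\big(\eta u-\frac{\eta^2}2(u^2+\mathbb E_-u^2)\big)$ is a supermartingale. Therefore
$$\mathbb E\max_{U'\in\mathcal N}\sum\Big(u-\frac\eta2(u^2+\mathbb E_-u^2)\Big)\le\frac{\log|\mathcal N|}\eta .\tag{11}$$

Next, $X=xx^\top/d$ satisfies $0\preceq X\preceq I$, so $\log\mathbb E_-e^{-X}\preceq-\frac12\mathbb E_-X$. For fixed symmetric $H$ and random symmetric $Z$, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+Z}\le\operatorname{Tr}\exp(H+\log\mathbb E\,e^Z)$ [28]. Hence $\operatorname{Tr}\exp\sum(\frac12\mathbb E_-X-X)$ is a supermartingale. By Jensen's inequality,
$$\Xi=\max\Big\{0,\ \lambda_{\max}\Big(\sum\big(\mathbb E_-xx^\top-2xx^\top\big)\Big)\Big\}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le2d\log(d+1).$$

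Since $|u|\le A\|z'\|$ and $\|U'\|_F^2\le k$,
$$\sum(u^2+\mathbb E_-u^2)\le3A^2\sum\|z'\|^2+A^2k\,\Xi .$$
Together with (11), this gives
$$\mathbb E\,F\le\frac{kd\log(3d)}\eta+\eta A^2kd\log(d+1)=o(T).$$
By Claim E.1, some learner has $\sum_t\mathrm{Gain}_t\ge F-o(T)$ on every sequence.

Now fix a run and an admissible $U$, and take $U'\in\mathcal N$ within $1/d$ of $U$. Then $\|z'_{t,i}-U^\top x_{t,i}\|\le d^{-1/2}$ and $\|z'_{t,i}\|\le2$. The function $z\mapsto\sum_i\langle a_i,z_i\rangle$ does not depend on $d$ and is uniformly continuous on bounded sets. So $\sum_iu_{t,i}$ is within $o(1)$ of the left side of (10), uniformly over tasks and runs. The penalty in $F$ is at most $8\eta A^2mT=o(T)$. Thus
$$\frac1T\sum_t\mathrm{Gain}_t\ge\frac1T\sum_th_\Gamma(y_t)-w_{2r}(\Gamma)-\frac{\kappa L}{\sqrt m}-o(1),$$
and (1) completes the proof. ∎
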